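# Testing Convexity from Noisy Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe uniform random points in the $d$-dimensional cube, labeled by membership in an unknown set, with each label flipped independently at a known rate. The task is to decide whether the set is convex or differs from every convex set in volume at least $\epsilon$. We determine the exponent of the sample complexity in every fixed dimension. For $d=2,3$ the complexity is of order $\epsilon^{-2}$. For $d\ge4$ it is
$$\epsilon^{-(d+1)(2d+1)/(5d+1)},$$
up to one factor of $\log(1/\epsilon)$. Learning a convex set takes order $\epsilon^{-(d+1)/2}$ examples, so from dimension four on, testing is polynomially easier than learning even under noise. The test uses an unbiased weighted count of nearly collinear triples. The lower bound, which holds for all tests, compares randomly oriented parabolic cylinders with very shallow saddles.

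## 1 Introduction

Convexity is a standard assumption on the decision region of a classifier and on the shape of an object in an image. It makes estimation possible without a parametric model [8, 17], and one would like to check it against the data. A basic question in learning theory, going back to Goldreich, Goldwasser and Ron [12], is whether such a check can use fewer examples than learning does.

For planar sets with exact labels, Berman, Murzabulatov and Raskhodnikova [4] showed that it can. Their test rejects when a negative example lies in the convex hull of the positive ones. One flipped label is enough to mislead this rule. Under label noise, the best approach we know of in the literature is to learn a convex set and then validate it. We show that this approach is polynomially suboptimal in every dimension $d\ge4$, and we find the optimal exponent.

### 1.1 Model

Let $\Omega=[0,1]^d$ with $d\ge2$, and write $|\cdot|$ for volume. A measurable set $S\subset\Omega$ is *$\epsilon$-far* if $|S\triangle K|\ge\epsilon$ for every convex $K$, including $K=\emptyset$.

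An example consists of a uniform point $X\in\Omega$ and the label $\mathbf 1_S(X)$, flipped independently with known probability $\eta\in(0,1/2)$. This is random classification noise [1]. We recode the observed label as $Y=(\text{label}-\eta)/(1-2\eta)$, so that $\mathbb E(Y\mid X)=\mathbf 1_S(X)$.

Let $N(\epsilon)$ be the least number of independent examples with which some test accepts every convex set and rejects every $\epsilon$-far set, each with probability at least $2/3$. Throughout, $d$ and $\eta$ are fixed and $\epsilon$ is sufficiently small. Positive constants $c,C$ depend only on $d$ and $\eta$, and may change from line to line. We set
$$\gamma=\frac{(d+1)(2d+1)}{5d+1}.$$
Note that $\gamma>2$ exactly when $d\ge4$.

### 1.2 A Test Based on Nearly Collinear Triples

Assume $d\ge4$. The test uses the scales
$$v=\epsilon^\gamma,\qquad \Delta=v^{2/(d+1)},\qquad \tau=c_0\,\epsilon/\Delta,\qquad n=C_0\,v^{-1}\log(1/\epsilon),\tag{1}$$
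with $c_0$ small and $C_0$ large. We have $\tau\to0$ and $v=o(\epsilon^2)$. Put $v_1=d^{d/2}v$ and $V=2^{3d+1}v_1$.

For a convex body $K$ and $z\in K$, the centered *Macbeath region* and its volume are
$$M_K(z)=(K-z)\cap(z-K),\qquad m_K(z)=|M_K(z)|.$$

The test first computes a rough convex approximation $P$ of $S$. Place the origin at the center of the John ellipsoid of $P$, and write $M=M_P$ and $m=m_P$. Define the deep part of $P$ and a shell around its boundary by
$$D=\{z\in P:m(z)\ge V\},\qquad Q=\{q\in P:2^{-d}V\le m(q)\le2^dV\}.$$
For $q\in Q$, let $\|\cdot\|_q$ be the norm with unit ball $M(q)$, and define the convex sets
$$A(q)=P\cap\{sp:\ s\ge1,\ p\in q+\tfrac12M(q)\},\qquad R(q)=q+\Lambda M(q).$$
The constant $\Lambda$ is specified in Section B.3. Let $Z$ be the set of points $z$ for which $|\{q\in Q:z\in R(q)\}|>v/\tau$, and put $R'(q)=(R(q)\cap P)\setminus Z$.

Write $y_q=(1-\tau)y+\tau q$, and define
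$$\begin{aligned}
\Psi_1&=|S\setminus P|+|D\setminus S|,\\
\Psi_2&=\frac1v\int_Q\int_{A(q)}\mathbf 1_S(y)\mathbf 1_{S^c}(y_q)\,dy\,dq,\\
\Psi_3&=\frac1{v^2\tau^{d/2}}\int_Q\int_{R'(q)^2}\int_0^1
\frac{\mathbf 1_{A(q)}(y)\,\mathbf 1_S(a)\mathbf 1_S(b)\mathbf 1_{S^c}(y_q)}{\|a-b\|_q}\,d\lambda\,da\,db\,dq,
\end{aligned}$$
where $y=(1-\lambda)a+\lambda b$ in the last line. If $S$ is convex and contains $Q$, then $\Psi_2=\Psi_3=0$.

After changing variables from $q$ to $z=y_q$, we can write
$$\Psi_3=\int w(a,b,z)\,\mathbf 1_S(a)\mathbf 1_S(b)\mathbf 1_{S^c}(z)\,da\,db\,dz$$
for a kernel $w$ determined by $P$. A *batch* is a sample whose size is Poisson with mean $n$. Taking one example from each of three independent batches, the sum
$$\hat\Psi_3=n^{-3}\sum w(X,X',X'')\,Y\,Y'\,(1-Y'')$$
is unbiased for $\Psi_3$. We define $\hat\Psi_2$ and $\hat\Psi_1$ likewise, with two batches and one batch.

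> **Algorithm 1**
>
> **Input:** four independent batches.
>
> **Steps:**
> 1. Using the first batch, call an ellipsoid $E\subset\Omega$ of volume $v$ *heavy* if $\sum_{X\in E}Y\ge3nv/4$. Let $P_0$ be the closed convex hull of the centers of the heavy ellipsoids.
> 2. If $|P_0|<\epsilon^2$, set $P=D=Q=\emptyset$. Otherwise set $P_1=\{q\in P_0:m_{P_0}(q)\ge2^dv_1\}$ and $P=\Omega\cap\bigcap_{q\in P_1}(2P_0-q)$.
> 3. Compute $\hat\Psi_1,\hat\Psi_2,\hat\Psi_3$ from the remaining batches.
> 4. Reject if their sum exceeds $c_*\epsilon/2$, with $c_*$ as in Proposition 2.

### 1.3 Performance in Terms of Sample Size

#### 1.3.1 Testing by Learning

Learning a convex set to accuracy $\epsilon$ takes order $\epsilon^{-(d+1)/2}$ examples; see [8, 17] for this rate in set estimation. Validating the result under noise takes order $\epsilon^{-2}$ more. The reduction of [12] therefore gives $N(\epsilon)\le C\epsilon^{-\max\{2,(d+1)/2\}}$.

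#### 1.3.2 The Optimal Exponent

We prove that the optimal exponent is $\max\{2,\gamma\}$.

| $d$ | 2 | 3 | 4 | 5 | 10 | large |
|---|---|---|---|---|---|---|
| Learning | $3/2$ | $2$ | $5/2$ | $3$ | $11/2$ | $\sim d/2$ |
| Testing | $2$ | $2$ | $15/7$ | $33/13$ | $77/17$ | $\sim2d/5$ |

#### 1.3.3 Other Work

The closest results concern exact labels. In the plane, one-sided testing takes $\Theta(\epsilon^{-4/3})$ examples [4], and two-sided testing takes $\Omega(\epsilon^{-5/4})$ [5]. In fixed dimension, Harms and Yoshida [13] give a one-sided test with $O(\epsilon^{-d})$ examples and a distance estimator with $O(\epsilon^{-d-2})$, both under general product distributions. The dependence on the dimension in Gaussian space is studied in [9, 10]. Rademacher and Vempala [18] show that testing along random lines can cost exponentially much in $d$; our constants are allowed such growth. Juditsky and Nemirovski [15] treat convexity of a univariate signal in white noise.

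Several of our tools come from earlier work. Arias-Castro, Chen and Lerman [2] sum over tuples of nearby points lying in a thin tube in order to separate surfaces closer than the sampling resolution, and $\hat\Psi_3$ is a statistic of this kind. The comparison of caps with Macbeath regions and the bound (3) below are classical [3, 11]. The auxiliary body in Section B.3 maximizes an excess mass in the sense of Hartigan [14]. Priors with matching moments are used as in [15, 16].

### 1.4 Content

Section 2 states the results and Section 3 discusses their scope. Appendix A collects probabilistic and geometric lemmas. Appendix B proves the upper bounds and Appendix C the lower bounds.

## 2 Theoretical Guarantees

**Theorem 1.** *For $d\ge4$, the error probability of Algorithm 1 tends to zero with $\epsilon$, uniformly over convex sets and $\epsilon$-far sets. Consequently,*
$$N(\epsilon)\le C\epsilon^{-\gamma}\log(1/\epsilon).$$
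*For $d=2,3$, we have $N(\epsilon)\le C\epsilon^{-2}$.*

**Theorem 2.** *For every $d\ge2$, we have $N(\epsilon)\ge c\,\epsilon^{-\max\{2,\gamma\}}$.*

The following heuristic explains the exponent. With $n$ examples, the boundary of a round body can be located to within about $n^{(d-1)/(d+1)}$ cells of volume $1/n$. A defect of volume $\epsilon$ spread evenly over these cells has relative thickness $\tau\approx\epsilon n^{2/(d+1)}$.

Rescale a cell to unit size. It contains three points collinear to within $\tau$ with probability about $\tau^{d-1}$. In the hardest case, the boundary is slightly concave in one unknown direction and strongly convex in the others. The triple then violates convexity only if its height and slope are right to within $\tau$, and its direction is right to within $\sqrt\tau$. This has probability $\tau^{(d+2)/2}$.

Under noise every label pattern has constant probability, so this last quantity enters the chi-square divergence squared. Each cell contributes $\tau^{d-1}\tau^{d+2}=\tau^{2d+1}$. Solving $n^{(d-1)/(d+1)}\tau^{2d+1}=1$ gives $n=\epsilon^{-\gamma}$.

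## 3 Extensions and Limitations

### 3.1 When the Noise Rate Is Unknown

The rate $\eta$ must be known to within order $\epsilon$. Section C.1 constructs $\epsilon$-far sets whose examples at noise rate $\eta$ are arbitrarily close in distribution to those of the empty set at rate $\eta+2\epsilon(1-2\eta)$.

### 3.2 Other Noise Models

The analysis of Algorithm 1 only needs a bounded recoding of the binary label with conditional mean $\mathbf 1_S(X)$. It therefore covers exact labels, as well as known class-dependent flip rates below $1/2$.

### 3.3 Remaining Questions

The logarithm in Theorem 1 is needed only in Step 1, and we do not know whether it can be removed. We have not studied the running time or the dependence of the constants on $d$ and $\eta$.

## Appendix A: Preliminaries

We write $B$ for the Euclidean unit ball, and $\|\cdot\|_E$ for the norm whose unit ball is a symmetric convex body $E$. By John's theorem, every convex body has an affine image satisfying $B\subset K\subset dB$. Also, a symmetric convex body $E$ contains a centered ellipsoid of volume at least $d^{-d/2}|E|$.

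### A.1 Deviation Bounds

**Lemma 1.** *If $C_0$ is large enough, then with probability $1-o(1)$, every ellipsoid $E\subset\Omega$ of volume $v$ satisfies $\big|\sum_{X\in E}Y-n|E\cap S|\big|<nv/4$.*

*Proof.* Condition on the batch size $n'$, which is $n(1+o(1))$ with probability $1-o(1)$. For a class of bounded VC dimension, the relative deviation inequalities [6, Section 5] state that, with probability $1-o(1)$, every set of probability $p$ has empirical frequency within $C(\sqrt{p\log n'/n'}+\log n'/n')$ of $p$. Apply this to the sets $E\times\{0\}$ and $E\times\{1\}$. The resulting error is at most $C(\sqrt{nv\log n}+\log n)+o(nv)$. ∎

**Lemma 2.** *Take $r\le3$ independent batches, whose points carry marks bounded by $C$ with conditional means $f_1,\dots,f_r$. For a kernel $w\ge0$, let $U$ be $n^{-r}$ times the sum, over one point from each batch, of $w$ multiplied by the $r$ marks. Then $\mathbb EU=\int w\prod_i f_i$ and*
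$$\operatorname{Var}U\le C\sum_{\emptyset\ne I\subset\{1,\dots,r\}}n^{-\#I}\int w_I^2,$$
*where $w_I$ is obtained by integrating out the variables not in $I$.*

*Proof.* Expand $U^2$ according to the set $I$ of batches in which the two tuples share a point, and use the Mecke formula. The term $I=\emptyset$ equals $(\mathbb EU)^2$. In the other terms, bound the marks by $C$. ∎

### A.2 Geometry of Macbeath Regions

Convexity gives
$$M_K((1-s)z+sz')\supset(1-s)M_K(z)+sM_K(z')\qquad(z,z'\in K,\ 0\le s\le1).$$
We refer to this as *concavity*. By the Brunn–Minkowski inequality, the continuous function $m_K$ has convex superlevel sets. Moreover,
$$z'\in z+\tfrac12M_K(z)\quad\Longrightarrow\quad\tfrac12M_K(z)\subset M_K(z')\subset2M_K(z).\tag{2}$$
The first inclusion is immediate. For the second, apply concavity to $z=\frac23z'+\frac13(z-2(z'-z))$.

**Lemma 3.** *For $z$ in the interior of $K$, the set $z+M_K(z)$ is contained in a cap of $K$ of volume at most $(2d+1)^dm_K(z)$. Here a cap is an intersection of $K$ with a halfspace, possibly all of $K$.*

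*Proof.* Take $z=0$, and let $u_0$ be the centroid of the polar body $K^\circ$. The cap $\{x\in K:u_0\cdot x\ge-1\}$ contains $K\cap(-K)$. For $x$ in this cap, $(u-u_0)\cdot x\le2$ for all $u\in K^\circ$. Minkowski's inclusion $-(K^\circ-u_0)\subset d(K^\circ-u_0)$ then gives $-u\cdot x\le2d+1$ for all $u\in K^\circ$. Hence $x\in(2d+1)M_K(0)$. ∎

**Lemma 4.** *Let $K$ be a convex body.*

*(a) For every $t>0$,*
$$|\{p\in K:m_K(p)\le t\}|\le C|K|\,(t/|K|)^{2/(d+1)}.\tag{3}$$

*(b) Let $E$ be a symmetric convex body, $q\in\mathbb R^d$ and $\tau>0$. Outside a set of volume at most $C\tau|E|$, every $p\in K\cap(q+E)$ satisfies*
$$m_K(p)\ge c\,\tau^{d/2}|E|\,\|\xi\|_E\qquad\text{for all }\xi\in M_K(p)\cap E.$$

*Proof.* Both statements are affine invariant. In (b), we may replace $K$ by $K\cap(q+2E)$, since this preserves $M_K(p)\cap E$ and does not increase $m_K(p)$. If this intersection has volume zero, there is nothing to prove. So in both parts we assume $B\subset K\subset dB$.

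For $x\in\partial K$, let $r(x)$ be the largest radius, at most $1$, of a ball that lies in $K$ and contains $x$. The rolling theorem of Schütt and Werner [19] states that, when $B\subset K$, the set $\{r\ge s\}$ carries at least a fraction $(1-s)^{d-1}$ of the surface area. Therefore $\int_{\partial K}r^{-\beta}\le C_\beta$ for $\beta<1$. In polar coordinates, this gives, for every $t'>0$,
$$\big|\{(1-h)x:\ x\in\partial K,\ 0\le h\le\min(1,t'r(x)^{-\beta})\}\big|\le C_\beta t'.\tag{4}$$

Let $p=(1-h)x$ with $r=r(x)>0$. By concavity, $M_K(p)\supset hB$. If $h\le1/2$ and $\xi$ is tangent to $K$ at $x$, the rolling ball shows that $p+\xi$ is within distance $\|\xi\|^2/r$ of $(1-h)K$. Thus $p+\xi\in K$ when $\|\xi\|^2\le rh$. For every $h$, it follows that $M_K(p)$ contains the tangent disc of radius $\ell=\max(h,\sqrt{rh}/2)$. It therefore contains an ellipsoid with semiaxes $h/2,\ell/2,\dots,\ell/2$.

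In particular, $m_K(p)\ge ch^{(d+1)/2}r^{(d-1)/2}$. Part (a) follows from (4) with $\beta=(d-1)/(d+1)$.

Every hyperplane projection of this ellipsoid has $(d-1)$-volume at least $ch\ell^{d-2}$. A convex body containing $[-\xi,\xi]$ has volume at least $2\|\xi\|/d$ times that of its projection along $\xi$, by Steiner symmetrization. Hence
$$m_K(p)\ge c\,h^{d/2}r^{(d-2)/2}\|\xi\|\qquad(\xi\in M_K(p)).$$
Apply (4) with $\beta=(d-2)/d$ and $t'=\tau|E|$. Outside a set of volume $C\tau|E|$, we get $m_K(p)\ge c(\tau|E|)^{d/2}\|\xi\|$. Finally, $B\subset q+2E$ implies $B\subset2E$, so $|E|\ge c$ and $\|\xi\|\ge\|\xi\|_E/2$. This proves (b). ∎

The next lemma uses the notation of Section 1.2.

**Lemma 5.** *Let $P\subset\Omega$ be a convex body with $|P|\ge\epsilon^2$.*

*(a) If $q\in Q$ and $z\in A(q)$, then $z\in q+3M(q)$ and $M(z)\subset4M(q)$.*

*(b) For $z\in\bigcup_qA(q)$, there is a symmetric convex body $E(z)$ of volume at most $Cv$ that contains $M(q)$ whenever $z\in A(q)$.*

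*(c) The volume of $\{q\in Q:z\in A(q)\}$ is at most $Cv$ for every $z$, and at least $cv$ for $z\in P\setminus D$.*

*(d) The sets $Q$ and $\bigcup_qA(q)$ have volume at most $C\Delta$, and $|Z|\le C\tau\Delta$.*

*Proof.* By concavity and John's theorem, $m\ge c|P|$ on $P/2$. Since $v=o(|P|)$, every point with $m\le4^dV$ lies outside $P/2$.

(a) Write $z=sp$ as in the definition of $A(q)$. By (2), $\frac12M(q)\subset M(p)\subset2M(q)$. Thus $p\notin P/2$, so $s<2$. Both $sp$ and $(2-s)p$ lie in $P$, whence $z-p\in M(p)$. Concavity gives $M(z)\subset2M(p)$. Both claims follow.

(b) Let $p^*$ be the point of $[0,z]$ closest to $0$ with $m(p^*)=4^dV$. For any $p$ as in (a), we have $p^*=s'p$ with $1/2<s'\le1$. Hence $M(p^*)\supset\frac12M(p)\supset\frac14M(q)$. Take $E(z)=4M(p^*)$.

(c) By (a) and (b), the set in question lies in $z+3E(z)$. If $z\in P\setminus D$, choose $p\in[0,z]$ with $m(p)=V$. By (2), every $q\in p+\frac14M(p)$ belongs to $Q$ and satisfies $p\in q+\frac12M(q)$. So $z\in A(q)$ for all these $q$.

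(d) The first two bounds follow from (3) and (a). By Markov's inequality, $|Z|\le(\tau/v)\int_Q|R(q)|\,dq\le C\tau\Delta$. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

For $d\ge4$, the theorem follows from three propositions. Write $\Psi=\Psi_1+\Psi_2+\Psi_3$. In Propositions 2 and 3, $P$ is fixed, and is either empty or a convex body in $\Omega$ of volume at least $\epsilon^2$. Step 2 always produces such a set, because $P\supset P_0$ when $|P_0|\ge\epsilon^2$.

**Proposition 1.** *If $S$ is convex, then $\Psi\le2\epsilon^2$ on the event of Lemma 1.*

**Proposition 2.** *There are constants $\Lambda,c_0,c_*>0$ such that $\Psi\ge c_*\epsilon$ for every $\epsilon$-far set $S$.*

**Proposition 3.** *For every $S$ and $i=1,2,3$, we have $\operatorname{Var}\hat\Psi_i\le C\epsilon^2/(nv)$.*

Since $nv\to\infty$, Chebyshev's inequality, conditionally on the first batch, shows that the error probability is $o(1)$. The four batches can be formed from $\lceil8n\rceil$ examples, except with probability $o(1)$.

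For $d\le3$, we test by learning. The convex subsets of $\Omega$ have an $(\epsilon/32)$-net of convex sets, in symmetric difference, whose log-cardinality is at most $C\epsilon^{-(d-1)/2}$ [7]. On one example, the classification loss of $K$ minus that of $S$ has mean $(1-2\eta)|K\triangle S|$ and variance at most $|K\triangle S|$. Let $\hat K$ minimize the empirical loss over the net on $C\epsilon^{-(d+1)/2}$ examples. If $S$ is convex, Bernstein's inequality and a union bound give $|\hat K\triangle S|\le\epsilon/4$ with probability at least $0.9$. If $S$ is $\epsilon$-far, then $|\hat K\triangle S|\ge\epsilon$. A further $C\epsilon^{-2}$ examples distinguish these cases with probability $0.9$, and $(d+1)/2\le2$. ∎

### B.2 Proof of Proposition 1

We may take $S$ closed. An ellipsoid centered outside $S$ has at most half of its volume in $S$, so it is not heavy. A point $z\in S$ with $m_S(z)\ge v_1$ is the center of an ellipsoid of volume $v$ inside $S$, and that ellipsoid is heavy. Hence
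$$\{m_S\ge v_1\}\subset P_0\subset S.$$
If $|P_0|<\epsilon^2$, then (3) forces $|S|\le2\epsilon^2$, and $\Psi=|S|$.

Suppose now that $|P_0|\ge\epsilon^2$. For $z\in S$ and $q\in P_1$, concavity gives $m_S((z+q)/2)\ge v_1$. So $z\in2P_0-q$, and therefore $S\subset P$.

For $q\in\partial P_1$, the inclusion $P-q\subset2(P_0-q)$ gives $m_P(q)\le4^dv_1$. The convex set $\{m_P>4^dv_1\}$ thus misses $\partial P_1$. It meets $P_1$, at the John center of $P_0$, so it is contained in $P_1\subset S$. By the choice of $V$, we get $D\cup Q\subset S$. Since $S$ is convex, all three functionals vanish. ∎

### B.3 Proof of Proposition 2

We first find many exactly collinear violations of convexity, and then move their middle points slightly.

**Lemma 6.** *There are constants $\sigma,c_1,c,C>0$ with the following property. Let $P$ be a convex body, and let $S\subset P$ be $\epsilon$-far with $|P\setminus S|\le c_1|P|$. Then there are a convex body $K\subset P$ and a measure $\nu$ on triples $(a,b,\lambda)\in P^2\times[\sigma,1-\sigma]$, of mass at least $c\epsilon$, such that, with $y=(1-\lambda)a+\lambda b$:*

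1. *$a,b\in S$ and $y\notin S$, $\nu$-almost everywhere;*
2. *each of $a,b,y$ has marginal density at most $C$;*
3. *either for $p=y$ throughout or for $p=b$ throughout, we have $p\in K$ and $\sigma(a-b)\in M_K(p)$, and the density of $\nu$ is at most $C/m_K(p)$.*

*Proof.* Let $\theta=\frac14(12d+6)^{-d}$. By Blaschke's selection theorem, some compact convex $K\subset P$ maximizes $\theta|K|-|K\setminus S|$. For $a\in P\setminus K$, put $H_a=\operatorname{conv}(K\cup\{a\})\setminus K$. Removing a cap or adding $H_a$ preserves convexity, so
$$|G\setminus S|\le\theta|G|\ \text{ for every cap }G\text{ of }K,\qquad|H_a\setminus S|\ge\theta|H_a|.\tag{5}$$
Comparison with $P$ gives $|P\setminus K|\le c_1|P|/\theta$.

Within this proof, place the origin at the center of the John ellipsoid $E$ of $K$. If some $a\in P$ lay outside $2K$, then $\frac34a+\frac14E$ would lie in $P\setminus K$ and have volume at least $(4d)^{-d}|K|$. For small $c_1$, we conclude that $P\subset2K$.

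Set $s=\theta/(2d+2^{d+1})$ and $\sigma=s^2/12$. We construct two measures with properties 1–3, of masses at least
$$\tfrac12|K\setminus S|\qquad\text{and}\qquad c|S\setminus K|-C|K\setminus S|.$$
Since $|K\triangle S|\ge\epsilon$, one of them has mass at least $c\epsilon$.

*First measure.* Take $y$ from Lebesgue measure on $K\setminus S$. Take $\xi$ uniform in $\frac12M_K(y)$ and $\lambda$ uniform in $[1/3,2/3]$. Put $a=y-\lambda\xi$ and $b=y+(1-\lambda)\xi$. The map $(y,\xi)\mapsto(a,b)$ preserves volume, so property 3 holds with $p=y$.

Given $(y,\lambda)$, both $a$ and $b$ lie in $y+\frac12M_K(y)$ and have density at most $6^d/m_K(y)$. By Lemma 3 and (5), each falls outside $S$ with probability at most $6^d(2d+1)^d\theta=1/4$. Restricting to $a,b\in S$ keeps at least half of the mass.

By (2), $y\in a+M_K(a)$ and $m_K(y)\ge2^{-d}m_K(a)$. Integrating over $y$ bounds the marginal of $a$. The same argument applies to $b$, and the marginal of $y$ is at most $1$.

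*Second measure.* Fix $a\in S\setminus K$. For $y\in H_a\setminus\{a\}$, define the interval
$$I(a,y)=\{\lambda\in(0,1):a+(y-a)/\lambda\in K\}.$$
Write $y=(1+h)x$ with $x\in\partial K$ and $0<h\le1$. Call $y$ *good for $a$* if
$$y\notin S,\qquad\max I(a,y)\le1-s,\qquad y^+:=y+shx\in H_a.$$
In polar coordinates about $a$, the second condition fails on a fraction $1-(1-s)^d\le ds$ of $H_a$. In polar coordinates about $0$, the third fails on a fraction at most $2^ds$. By (5), the good points have volume at least $\theta|H_a|/2$.

We claim that $I(a,y)$ has length at least $3\sigma$ when $y$ is good. Write $y^+=(1-\lambda')a+\lambda'b'$ with $b'\in K$. For $t\in[0,1]$,
$$y=(1-\mu)y^++\mu\,tx,\qquad\text{where }\mu=\frac{sh}{1+(1+s)h-t}.$$
Since $(1+s)h\le1$, these values of $\mu$ cover $[\mu_1/2,\mu_1]$, where $\mu_1=s/(1+s)$. As $tx\in K$, each value gives $1-(1-\mu)(1-\lambda')\in I(a,y)$. In particular $\lambda'\le1-s$. So the length is at least $s\mu_1/2\ge s^2/4=3\sigma$.

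Now take $a$ from Lebesgue measure on $S\setminus K$. Take $y$ with density $1/|H_a|$ on the points good for $a$, and $\lambda$ from Lebesgue measure on $\{\lambda:[\lambda-\sigma,\lambda+\sigma]\subset I(a,y)\}$. Put $b=a+(y-a)/\lambda$. The mass is at least $\sigma\theta|S\setminus K|/2$, and the density in $(a,b,\lambda)$ is at most $1/|H_a|$. The points corresponding to $\lambda\pm\sigma$ lie in $K$, so $\sigma(a-b)\in M_K(b)$.

To obtain property 3 with $p=b$, it remains to show that $|H_a|\ge(\sigma/4)^dm_K(b)$. Translate $b$ to the origin, so that $y=(1-\lambda)a$. For $\xi\in M_K(b)$, the point $(1-\lambda/2)a+(\lambda/4)\xi$ lies in $\operatorname{conv}(K\cup\{a\})$. If it were in $K$, averaging it with $-\xi\in K$ would put $\frac{1-\lambda/2}{1+\lambda/4}\,a$ in $K$. This coefficient is at least $1-\lambda$, so $y$ would be in $K$, a contradiction. All these points therefore lie in $H_a$, as required.

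The marginal of $a$ is at most $1$. That of $b$ is bounded by property 3, because $a\in b+\sigma^{-1}M_K(b)$. For the marginal of $y$, note that if $y$ is good for $a$, then $H_y\subset H_a$ and $y+s(y-a)\in H_y$. So for fixed $y$, these points $a$ have volume at most $s^{-d}|H_y|$, and each has weight at most $1/|H_y|$.

Finally, restrict to $b\in S$. This removes mass at most $C|K\setminus S|$. ∎

*Proof of Proposition 2.* Take $\Lambda=3+4/\sigma$. In this proof, $c$ and $C$ do not depend on $c_0$. We assume $\Psi_1,\Psi_2\le c_0\epsilon$ and show that $\Psi_3\ge c\epsilon$ when $c_0$ is small.

The set $S\cap P$ is $(\epsilon/2)$-far, so $|P|\ge\epsilon/2$. By (3),
$$|P\setminus S|\le|D\setminus S|+|P\setminus D|\le(2c_0+o(1))|P|.$$
Apply Lemma 6 to $S\cap P$. Discard the triples with $y\in D$, at a cost in mass of at most $C\Psi_1$.

For each remaining triple, draw $q$ uniformly from $\{q\in Q:y\in A(q)\}$. By Lemma 5(c), the conditional density of $q$ is at most $C/v$. Since $\lambda\in[\sigma,1-\sigma]$, Lemma 5(a) gives $\sigma(a-b)\in M(y)\subset4M(q)$, and hence $a,b\in R(q)$. We discard three further parts of the measure.

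*(i) The part where $a\in Z$ or $b\in Z$.* Its mass is at most $C|Z|\le C\tau\Delta$.

*(ii) The part where $y_q\in S$.* Its mass is at most
$$\frac Cv\int_Q\int_{A(q)}\mathbf 1_{S^c}(y)\mathbf 1_S(y_q)\,dy\,dq.$$
The integrand equals $\mathbf 1_S(y)\mathbf 1_{S^c}(y_q)+\mathbf 1_S(y_q)-\mathbf 1_S(y)$. The map $y\mapsto y_q$ sends $A(q)$ into itself, so
$$\int_{A(q)}\big(\mathbf 1_S(y_q)-\mathbf 1_S(y)\big)\,dy\le\big((1-\tau)^{-d}-1\big)|A(q)|\le C\tau v.$$
The mass is therefore at most $C(\Psi_2+\tau\Delta)$.

*(iii) The part where $p$ lies in the exceptional set of Lemma 4(b), applied to $K$, $q$ and $E=\Lambda M(q)$.* The pair $(p,q)$ has density at most $C/v$, and each exceptional set has volume at most $C\tau v$. So this mass is at most $C\tau\Delta$.

Since $\tau\Delta=c_0\epsilon$, the total loss is at most $Cc_0\epsilon$. For small $c_0$, mass at least $c\epsilon$ remains. On what remains, all the constraints defining $\Psi_3$ hold. By Lemma 4(b) with $\xi=\sigma(a-b)$, the density in $(a,b,\lambda,q)$ is at most
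$$\frac C{v\,m_K(p)}\le\frac C{v^2\tau^{d/2}\|a-b\|_q}.$$
Hence $\Psi_3\ge c\epsilon$. ∎

### B.4 Proof of Proposition 3

By Lemma 2, $\operatorname{Var}\hat\Psi_1\le C/n$, which suffices because $v\le\epsilon^2$. For each of the other two kernels, we show that
$$\int w_I^2\le C\Delta\,\tau^{1-2d}\,v^{1-\#I}\qquad(I\ne\emptyset).\tag{6}$$
By (1), $\Delta^{2d}v=v^{(5d+1)/(d+1)}=\epsilon^{2d+1}$. So the right side of (6) is at most $C\epsilon^2v^{-\#I}$, and Lemma 2 completes the proof.

The kernel of $\Psi_2$ is at most $\tau^{-d}/v$. By Lemma 5, its total mass is at most $C\Delta$ and both of its marginals are at most $C$. This gives (6).

Consider now the kernel of $\Psi_3$. The change of variables $q\mapsto z=y_q$ has Jacobian $\tau^d$, so
$$w(a,b,z)=v^{-2}\tau^{-3d/2}\int\|a-b\|_q^{-1}\,d\lambda.$$
Here $q$ is determined by $(a,b,z,\lambda)$, and the integral runs over the $\lambda$ for which $q\in Q$, $y\in A(q)$ and $a,b\in R'(q)$. For these $\lambda$, we also have $z\in A(q)$. Put $\rho=\|a-b\|_{E(z)}$. Lemma 5 gives
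$$\|a-b\|_q\ge\rho,\qquad y-z\in3\tau E(z),\qquad a,b\in z+CE(z).$$
The middle condition confines $\lambda$ to a set of length at most $C\tau/(\rho+\tau)$. Thus
$$w(a,b,z)\le\frac{C\tau^{1-3d/2}}{v^2\rho(\rho+\tau)}.$$
For fixed $z$ and $b-a$, the same condition confines $a$ to a set of volume at most $Cv\tau^{d-1}(\rho+\tau)$. Also, $z$ ranges over a set of volume at most $C\Delta$. Integrating over $a$, then $b-a$, then $z$, we get
$$\int w^2\le C\Delta\,\tau^{1-2d}v^{-2}\int_0^C\rho^{d-4}\,d\rho.$$
The last integral is finite because $d\ge4$. This proves (6) when $\#I=3$.

If $I$ contains the variable $z$, each omitted variable ranges over a set of volume at most $Cv$. Then (6) follows from the previous case by the Cauchy–Schwarz inequality.

If $I$ does not contain $z$, then $w_I\le v^{-1}\int_Q\phi_q\,dq$, where $\phi_q$ is supported on $R'(q)^{\#I}$. There it equals $\tau^{-d/2}/(v\|a-b\|_q)$ when $\#I=2$, and $C\tau^{-d/2}$ when $\#I=1$. In both cases $\int\phi_q^2\le C\tau^{-d}v^{2-\#I}$. By the definition of $Z$, the values of $q$ contributing at any given point have volume at most $v/\tau$. The Cauchy–Schwarz inequality gives
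$$\int w_I^2\le\frac1{v\tau}\int_Q\int\phi_q^2\le C\Delta\,\tau^{-d-1}v^{1-\#I},$$
which implies (6). ∎

## Appendix C: Proof of Theorem 2

### C.1 The Bound $\epsilon^{-2}$

Partition $\Omega$ into $J^d$ equal cubes, and include each in $S$ independently with probability $2\epsilon$. As $J\to\infty$, the law of large numbers gives
$$|S\triangle K|\to(1-2\epsilon)|K|+2\epsilon(1-|K|)\ge2\epsilon$$
in probability. The convergence is uniform over convex $K\subset\Omega$, because these sets have finite nets. So $S$ is $\epsilon$-far with probability tending to one.

For a fixed sample size, the points fall in distinct cubes with probability tending to one. The labels are then independent Bernoulli variables with mean $\eta+2\epsilon(1-2\eta)$, whereas the empty set gives mean $\eta$. The chi-square divergence per example is at most $C\epsilon^2$. Hence $N(\epsilon)\ge c\epsilon^{-2}$.

### C.2 The Bound $\epsilon^{-\gamma}$

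Put $k=d-1$, and write points as $(u,z)\in\mathbb R^k\times\mathbb R$. From now on, $B$ is the unit ball of $\mathbb R^k$, and $\tau\le1/16$ is a parameter chosen below.

*Two priors.* Take $k+2$ distinct nodes $x_i\in[0,1]$, with Lagrange polynomials $\ell_i$. The signed measure $\delta_{-1}-\sum_i\ell_i(-1)\delta_{x_i}$ annihilates polynomials of degree at most $k+1$. Let $\pi_1$ and $\pi_0$ be its positive and negative parts, normalized to be probability measures. Then $\pi_0$ is supported in $[0,1]$, $\pi_1$ has an atom at $-1$, and their characteristic functions satisfy
$$|\hat\pi_1(t)-\hat\pi_0(t)|\le C\min(1,|t|)^{k+2}.\tag{7}$$

Under hypothesis $i\in\{0,1\}$, define the random quadratic
$$F(u)=\beta_0+\beta\cdot u+\sum_{l=1}^{k-1}(g_l\cdot u)^2+\kappa\tau\|u\|^2,$$
whose coefficients are independent and distributed as follows:

- $(\beta_0,\beta)$ has a fixed $C^\infty$ density supported within distance $1/16$ of $(1/2,0)$;
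- each $g_l$ is uniform in $(4\sqrt k)^{-1}B$;
- $\kappa$ has law $\pi_i$.

On $B$ we always have $1/4\le F\le3/4$.

For large $L$, work in the box $[-2L,2L]^k\times[-1,5kL^2]$. It is an affine image of $\Omega$, with volume of order $L^{k+2}$. For each $o\in2\mathbb Z^k\cap[-L,L]^k$, take an independent copy $F_o$ of $F$. Let $S$ be the part of the box above the graph of
$$f(u)=\|u\|^2+\sum_o\big(F_o(u-o)-\|u-o\|^2\big)_+\mathbf 1_B(u-o).$$
Over $o+B$, a translation and a volume-preserving shear turn $f$ into $\max(\|u\|^2,F_o(u))$. We call the set $B\times[0,1]$, in these coordinates, a *cell*.

*Separation.* Under hypothesis 0, each $F_o$ is convex, and $f(u)=\|u\|^2$ near the boundary of each ball. So $f$ is locally convex, and $S$ is convex.

Consider instead a cell with $\kappa=-1$. Choose a unit vector $e$ orthogonal to $g_1,\dots,g_{k-1}$. Then
$$\tfrac12\big(F(u+e/4)+F(u-e/4)\big)=F(u)-\tau/16.$$
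For $\|u\|<1/8$ and $0<t<\tau/16$, the two points $(u\pm e/4,\ F(u\pm e/4)+t)$ lie in $S$, and their midpoint does not. Every convex set errs on at least one of the three. Each point is a volume-preserving function of $(u,t)$, and the three ranges are disjoint. Thus every convex set errs on volume at least $c\tau$ in this cell.

Under hypothesis 1, at least $cL^k$ cells have $\kappa=-1$, with probability tending to one. After rescaling the box to $\Omega$, the set $S$ is then $(c\tau/L^2)$-far.

*Indistinguishability.* Take a Poisson sample of intensity one in the box. The data in different cells are independent. The data outside the cells are independent of them and have the same law under both hypotheses.

**Proposition 4.** *The chi-square divergence between the two laws of the data in one cell is at most $C\tau^{2k+3}$.*

There are at most $CL^k$ cells. Choose $\tau=c'L^{-k/(2k+3)}$ with $c'$ small. Since $1+\chi^2$ is multiplicative over independent components, the total variation distance between the hypotheses is at most $1/10$.

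With probability tending to one, the Poisson sample has at least $cL^{k+2}$ points. So no test with $cL^{k+2}$ examples succeeds at distance $\epsilon=cL^{-(5k+6)/(2k+3)}$. Solving for $L$ gives
$$N(\epsilon)\ge c\,\epsilon^{-(k+2)(2k+3)/(5k+6)}=c\,\epsilon^{-\gamma}.\qquad\blacksquare$$

### C.3 Proof of Proposition 4

We may assume that the true label at $(u,z)\in B\times[0,1]$ is $\operatorname{sign}(z-F(u))$. Indeed, the actual data are obtained from such data by replacing the labels of points with $z<\|u\|^2$ by fresh noisy negative labels, and this cannot increase the divergence.

For points $x_i=(u_i,z_i)$, define
$$\delta_j(x_1,\dots,x_j)=(\mathbb E_1-\mathbb E_0)\prod_{i=1}^j\operatorname{sign}(z_i-F(u_i)).$$
Given $r$ sample points, every pattern of noisy labels has probability at least $\eta^r$. By Parseval's identity on $\{-1,1\}^r$, the conditional divergence is at most $(2\eta)^{-r}\sum_{I\ne\emptyset}\delta_{\#I}(x_I)^2$. Averaging over the Poisson sample with the Mecke formula gives
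$$\chi^2\le C\sum_{j\ge1}\frac{(2\eta)^{-j}}{j!}\int\delta_j^2.$$
The proposition is therefore a consequence of the following lemma.

**Lemma 7.** *For every $j\ge1$, we have $\int\delta_j^2\le C^j\tau^{2k+3}$.*

*Proof.* Since $|z_i-F(u_i)|<1$, we may replace the sign function by its $2$-periodic extension, whose Fourier series is $\sum_{\xi\text{ odd}}\frac2{\mathrm i\pi\xi}e^{\mathrm i\pi\xi x}$. Extend each $z_i$-integral to a full period. Parseval's identity gives
$$\int\delta_j^2\le\sum_{\xi_1,\dots,\xi_j\text{ odd}}\ \prod_i\xi_i^{-2}\int_{B^j}|\varphi(\xi,u)|^2\,du,\tag{8}$$
where $\varphi(\xi,u)=(\mathbb E_1-\mathbb E_0)\exp(-\mathrm i\pi\sum_i\xi_iF(u_i))$.

Put $\zeta=(\zeta_0,\zeta_1)=(\sum_i\xi_i,\ \sum_i\xi_iu_i)$ and $\Xi=\sum_i\xi_iu_iu_i^\top$. Then
$$\sum_i\xi_iF(u_i)=\beta_0\zeta_0+\beta\cdot\zeta_1+\sum_lg_l^\top\Xi g_l+\kappa\tau\operatorname{tr}\Xi.$$
By independence, $\varphi$ is a product, and we bound its factors separately.

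- The factor from $(\beta_0,\beta)$ decays faster than any power of $1+\|\zeta\|$.
- Each $g_l$ contributes at most $C(1+\|\Xi\|)^{-1/2}$, where $\|\Xi\|$ is the operator norm. To see this, integrate first along an eigenvector whose eigenvalue has largest modulus, and use the Fresnel bound $|\int_Je^{\mathrm its^2}ds|\le C|t|^{-1/2}$, valid for every interval $J$.
- By (7), the factor from $\kappa$ is at most $C\min(1,\tau\|\Xi\|)^{k+2}$.

Multiplying these bounds and squaring gives
$$|\varphi|^2\le C(1+\|\zeta\|)^{-2k-7}\,\tau^{k-1}\min(1,\tau\|\Xi\|)^{k+5}.\tag{9}$$

Next, the size of $\Xi$ can be bounded without reference to $\xi_1$ and $\xi_2$, except through $\zeta$. Let $u_i'=u_i-u_1$. The matrices $\Xi$ and $\sum_{i\ge2}\xi_iu_i'u_i'^\top$ differ in norm by at most $C\|\zeta\|$. Moreover, $\xi_2u_2'=\zeta_1-\zeta_0u_1-\sum_{i\ge3}\xi_iu_i'$. Since $\|u_i'\|\le2$, we obtain
$$\|\Xi\|\le C\Big(\|\zeta\|+\sum_{i\ge3}|\xi_i|\Big).\tag{10}$$
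For $j\le2$, (9) and (10) give $|\varphi|^2\le C\tau^{2k+4}$, which proves the lemma in that case.

For $j\ge3$, at the cost of a factor $j^3$, restrict the sum in (8) to $|\xi_1|\ge|\xi_2|\ge|\xi_3|\ge\max_{i>3}|\xi_i|$. Then (9) and (10) give
$$|\varphi|^2\le Cj^{k+5}(1+\|\zeta\|)^{-k-2}\,\tau^{k-1}\min(1,\tau|\xi_3|)^{k+5}.$$
Integration over $u_1$ turns $(1+\|\zeta\|)^{-k-2}$ into at most $C|\xi_1|^{-k}(1+|\zeta_0|)^{-2}$. We then sum successively over the three largest frequencies, including the weights $\xi_i^{-2}$ from (8):
$$\begin{aligned}
\sum_{\xi_1:\,|\xi_1|\ge|\xi_2|}|\xi_1|^{-k-2}(1+|\zeta_0|)^{-2}&\le C|\xi_2|^{-k-2},\\
\sum_{\xi_2:\,|\xi_2|\ge|\xi_3|}|\xi_2|^{-k-4}&\le C|\xi_3|^{-k-3},\\
\sum_{\xi_3}|\xi_3|^{-k-5}\min(1,\tau|\xi_3|)^{k+5}&\le C\tau^{k+4}.
\end{aligned}$$
The remaining sums and integrals, together with the powers of $j$, contribute at most $C^j$. The total is at most $C^j\tau^{k-1}\tau^{k+4}=C^j\tau^{2k+3}$. ∎
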